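\documentclass[10pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\title[The Gramian feedback without the direct inequality]
{The Gramian Feedback without the Direct Inequality:\\ Disc, Annulus and Stadium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\om}{\omega}
\newcommand{\Tom}{T_{\omega}}
\newcommand{\eom}{e_{\omega}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\wA}{\widetilde{A}}
\newcommand{\hL}{\widehat{\Lambda}}
\newcommand{\hM}{\widehat{M}}
\newcommand{\hU}{\widehat{U}}
\newcommand{\hV}{\widehat{V}}
\newcommand{\bb}{\mathsf{b}}
\newcommand{\dd}{\mathsf{d}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem*{deff}{Definition}
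\theoremstyle{remark}
\newtheorem*{rk}{Remark}

\begin{document}

\begin{abstract}
Komornik's Gramian feedback is known to generate a rapidly decaying group when an observability inequality and a direct inequality both hold. We determine what is left of this result in the energy space for three planar wave equations with Neumann boundary control, where only the first inequality holds. The horizon of the Gramian is taken large enough. In a disc or a concentric annulus controlled on the outer circle, we still obtain a group, with the prescribed decay up to a linear factor in time. In the annulus controlled on both circles, the closed-loop problem is ill-posed and loses exactly one sixth of a derivative. In a stadium controlled on the whole boundary, the energy has no uniform decay, whatever rate is prescribed.
\end{abstract}
\maketitle

\section{Introduction}\label{Introduction}

Let a time-reversible control system be written in a Hilbert space $H$ as
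\begin{equation*}
\begin{cases}
x'(t)=Ax(t)+Bu(t),\\
x(0)=x_0.
\end{cases}
\end{equation*}
\emph{Rapid stabilization} asks, for each $\om>0$, for a feedback $u=Fx$ under which all solutions decay like $e^{-\om t}$.

After the works of D. L. Lukes \cite{Lukes}, D. L. Kleinman \cite{Kleinman} and M. Slemrod \cite{Slemrod}, an answer that covers boundary controls was found by V. Komornik \cite{K97}. It is $F=-B^*\Lambda^{-1}$, where
\begin{equation*}
\Lambda:=\int_0^{\Tom}\eom(s)\,e^{-sA}BB^*e^{-sA^*}ds
\end{equation*}
and $\eom$ is an explicit weight. A. Vest \cite{Vest,Vest2} proved that the closed-loop operator generates a strongly continuous group on $H$, and he justified the decay estimate. His proof conjugates this operator, by means of $\Lambda$, to a bounded perturbation of $-A^*$. It uses an \emph{observability inequality}, which bounds $\Lambda$ from below, and a \emph{direct inequality} (the admissibility of $B$), which bounds $\Lambda$ from above.

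Since the feedback only contains $\Lambda^{-1}$, one may hope to dispense with the direct inequality. The Gramian constructions of J. M. Urquiza \cite{Urquiza} and H.-M. Nguyen \cite{Nguyen} keep it as a hypothesis. The closest results that we know of without it concern Fredholm backstepping. L. Gagnon, A. Hayat, S. Xiang and C. Zhang \cite{GHXZ} found the sharp range of Sobolev spaces in which their closed-loop problem is well-posed, and A. Hayat and E. Loko \cite{HL} rapidly stabilized a class of systems with non-admissible control operators. Both works deal with finitely many scalar controls and with eigenvalues that grow like $k^\alpha$, $\alpha>1$, which excludes wave equations.

The standard system for which observability holds and the direct inequality fails is the wave equation with \emph{Neumann boundary control}, in dimension at least two and in the energy space. Its sharp regularity is described by I. Lasiecka and R. Triggiani \cite{LT} and D. Tataru \cite{Tataru}. The usual remedy, which goes back to J.-L. Lions \cite{Lions}, is to let the Gramian define the norm of the state. That norm is weaker than the energy norm, so its decay does not tell us what happens to the energy.

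\bigskip
After fixing the setting (section \ref{Review}), we test the two conclusions of \cite{Vest} on this equation. In what follows, $\om>0$ is arbitrary and the horizon of the Gramian is large enough.
\begin{itemize}
\item[\textbullet]
\emph{Well-posedness} (section \ref{Circular}). In a disc or a concentric annulus controlled on the outer circle, the closed-loop operator generates a group on the energy space, of norm $O((1+t)e^{-\om t})$ (Theorem \ref{thmOuter}). So the direct inequality is not necessary. It cannot be omitted either. If the inner circle is controlled too, no extension of the closed-loop operator generates a semigroup on the energy space, and the solutions lose exactly $1/6$ of a derivative (Theorem \ref{thmBoth}).
\item[\textbullet]
\emph{Decay} (section \ref{Billiard}). In a stadium, which is convex and may be as close to a disc as we wish, there are solutions that still have almost all their energy at any given time (Theorem \ref{thmStadium}). In the same domain the elementary feedback $\partial_\nu z=-z_t$ gives exponential decay.
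\end{itemize}

Separation of variables and nonharmonic Fourier series were applied to Neumann control in a ball by K. D. Graham and D. L. Russell \cite{GR}; see also V. Komornik and P. Loreti \cite{KL}. The exponents $1/3$ and $1/6$ of the boundary traces in section \ref{Circular} are those of \cite{Tataru}. The use of waves concentrated on rays as obstructions to decay is classical; see J. Ralston \cite{Ralston} and C. Bardos, G. Lebeau and J. Rauch \cite{BLR}. It is the conjugation of \cite{Vest} that lets us apply these tools to a nonlocal feedback.

\section{A short review of the feedback and of the closed-loop problem}\label{Review}

\subsection{Setting and notations}
Let $\Omega\subset\R^2$ be a bounded domain with $C^{1,1}$ boundary $\Gamma$ and outer normal $\nu$. Let $\Gamma_0$ be a union of components of $\Gamma$. We study
\begin{equation*}
z_{tt}=\Delta z\ \text{ in }\Omega,\qquad
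\partial_\nu z=u\ \text{ on }\Gamma_0,\qquad
\partial_\nu z=0\ \text{ on }\Gamma\setminus\Gamma_0 .
\end{equation*}
The state $x=(z,z_t)$ lies in the \emph{energy space}
\begin{equation*}
H:=(H^1(\Omega)/\C)\times L^2(\Omega),\qquad
\|(z,v)\|^2:=\int_\Omega|\nabla z|^2+|v|^2,
\end{equation*}
which we identify with its antidual. The bracket $\la\cdot,\cdot\ra$ is the scalar product of $H$ or the pairing between $D(A)'$ and $D(A)$. We put $\|x\|=\infty$ if $x\notin H$. The control space is $L^2(\Gamma_0)$, and
\begin{equation*}
A(z,v):=(v,\Delta z),\qquad B^*(z,v):=v|_{\Gamma_0}
\end{equation*}
on $D(A):=\{(z,v)\in (H^2(\Omega)/\C)\times H^1(\Omega):\partial_\nu z=0\}$.

The operator $A$ is skew-adjoint and $B^*$ is bounded on $D(A)$, so the hypotheses (H1) and (H2) of \cite{Vest} are satisfied. The other two read as follows, for $y\in D(A)$ and with positive constants.
\begin{itemize}
\item[\textbullet] {\bf(H3)} Direct inequality: $\int_0^T\|B^*e^{tA}y\|^2dt\le c_1\|y\|^2$.
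\item[\textbullet] {\bf(H4)} Observability inequality: $\int_0^T\|B^*e^{tA}y\|^2dt\ge c_2\|y\|^2$.
\end{itemize}

We denote by $\wA\in L(H,D(A)')$ the extension of $A$ and we set $\|x\|_\sigma:=\|(I-A^2)^{\sigma/2}x\|$. For $0\le\sigma<1/2$, this is equivalent to the norm of $(H^{1+\sigma}(\Omega)/\C)\times H^\sigma(\Omega)$. We write $f\lesssim g$ for $f\le Cg$, and $f\asymp g$ if also $g\lesssim f$. The constants may depend on $\Omega$, $T$, $\om$ and other fixed parameters, but never on the frequencies.

Writing $B=(I-\wA)E$ with $E$ bounded and integrating by parts, we see that
\begin{equation}\label{rough}
\Big\|\int_0^te^{-sA}Bu(s)ds\Big\|\le C_\tau\|u\|_{W^{1,\infty}(0,\tau;L^2(\Gamma_0))},\qquad 0\le t\le\tau .
\end{equation}

\subsection{The feedback}
Fix $\om>0$ and $T>0$, and let $\Tom:=T+1/(2\om)$. The weight of \cite{K97} is
\begin{equation*}
\eom(s):=e^{-2\om s}\ \text{ on }[0,T],\qquad
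\eom(s):=2\om e^{-2\om T}(\Tom-s)\ \text{ on }[T,\Tom].
\end{equation*}
We define $\Lambda,M\in L(D(A),D(A)')$ by
\begin{equation*}
\Lambda y:=\int_0^{\Tom}\eom(s)e^{-sA}BB^*e^{sA}y\,ds,\qquad
My:=-\int_0^{\Tom}\eom'(s)e^{-sA}BB^*e^{sA}y\,ds .
\end{equation*}
Then $M\ge2\om\Lambda$ as quadratic forms. Both $\eom$ and $\eom'$ are Lipschitz on $[0,\Tom]$, so \eqref{rough} shows that $\Lambda,M\in L(D(A^2),H)$. An integration by parts gives the conjugation identity
\begin{equation}\label{conj}
\wA\Lambda y-BB^*y=\Lambda Ay-My\in H,\qquad y\in D(A^3).
\end{equation}

We shall use the following result, for an arbitrary skew-adjoint $A$ and an arbitrary $B^*$ that is bounded on $D(A)$.

\begin{thm}[Komornik \cite{K97}, Vest \cite{Vest}]\label{thmKV}
Under {\rm(H3)} and {\rm(H4)}, the operators $\Lambda$, $\Lambda^{-1}$ and $M$ are bounded on $H$. The operator $\wA-BB^*\Lambda^{-1}$ with domain $\Lambda D(A)$ generates the group
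\begin{equation*}
U(t)=\Lambda V(t)\Lambda^{-1},\qquad V(t):=e^{t(A-\Lambda^{-1}M)},
\end{equation*}
and $\|U(t)\|+\|V(t)\|\le Ce^{-\om t}$ for $t\ge0$.
\end{thm}

\subsection{The closed-loop problem when only (H4) holds}
Assume (H4). For $x\in D(A)'$ let
\begin{equation*}
|x|_\om:=\sup\big\{|\la x,y\ra|:\ y\in D(A),\ \la\Lambda y,y\ra\le1\big\}.
\end{equation*}
The elements for which this is finite form a Hilbert space $\mathcal H$, in which $H$ is continuously embedded. Its scalar product satisfies $(x,\Lambda y)_\om=\la x,y\ra$, so $\Lambda D(A^3)$ is dense in $\mathcal H$. The form $(\cdot,\cdot)_\om$ defines a bounded operator on $H$, which we denote by $\Lambda^{-1}$. It sends $\Lambda y$ to $y$ whenever $\Lambda y\in H$.

On smooth states, the closed-loop operator is
\begin{equation*}
A_0:=\wA-BB^*\Lambda^{-1},\qquad D(A_0):=\Lambda D(A^3).
\end{equation*}

\begin{deff}
A \emph{closed-loop semigroup} on $H$, or on $\mathcal H$, is a strongly continuous semigroup on that space whose generator extends $A_0$.
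\end{deff}

There is always one on $\mathcal H$. Indeed, for $x=\Lambda y\in D(A_0)$, relation \eqref{conj} gives
\begin{equation*}
2\operatorname{Re}(A_0x,x)_\om=-\|B^*y\|^2-\la My,y\ra\le-2\om|x|_\om^2 .
\end{equation*}
A densely defined dissipative operator in a Hilbert space has an extension that generates a contraction semigroup \cite{Phillips}. Applying this to $A_0+\om I$, we get a closed-loop semigroup with $|U(t)x|_\om\le e^{-\om t}|x|_\om$. Our question is what happens in the norm of $H$.

Both of our negative results rest on the following formula.

\begin{lem}\label{lemDuhamel}
Let $U(t)$ be a closed-loop semigroup on $H$ or on $\mathcal H$. If $y\in D(A^3)$ and $c$ is a Lipschitz function on $[0,\tau]$, then
\begin{equation*}
c(\tau)\Lambda e^{\tau A}y=c(0)U(\tau)\Lambda y
+\int_0^\tau U(\tau-t)\big(c'(t)\Lambda+c(t)M\big)e^{tA}y\,dt .
\end{equation*}
\end{lem}

\begin{proof}
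The function $x(t):=\Lambda e^{tA}y$ is of class $C^1$ in $H$ and takes its values in $D(A_0)$. By \eqref{conj}, $x'=A_0x+Me^{tA}y$. Now integrate the derivative of $c(t)U(\tau-t)x(t)$.
\end{proof}

\section{Well-posedness and ill-posedness in circular domains}\label{Circular}

In this section $\Omega$ is the annulus $a<r<1$, where $0<a<1$, or the unit disc, in which case we put $a=0$.

Here is the idea. On each angular mode the hypotheses of Theorem \ref{thmKV} hold, and they hold uniformly once the eigenvectors are rescaled to have traces of norm one. The energy then becomes a weighted norm. What matters is how fast the weight varies with the frequency. On the outer circle the traces are large, but they vary slowly. On the inner circle they drop abruptly at the frequency where the rays cease to touch the hole.

There is a time $T_0=T_0(a)$, defined after Lemma \ref{lemSpec}, for which the next two theorems hold.

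\begin{thm}\label{thmOuter}
Let $0\le a<1$, $\Gamma_0=\{r=1\}$, $T>T_0$ and $\om>0$. Then {\rm(H4)} holds and {\rm(H3)} fails. The operator $\wA-BB^*\Lambda^{-1}$ with domain
\begin{equation}\label{domain}
\{x\in H:\ \Lambda^{-1}x\in D(A),\ \wA x-BB^*\Lambda^{-1}x\in H\}
\end{equation}
generates a strongly continuous group $U(t)$ on $H$, and
\begin{equation*}
\|U(t)x\|\le C(1+t)e^{-\om t}\|x\|,\qquad t\ge0 .
\end{equation*}
\end{thm}

\begin{thm}\label{thmBoth}
Let $0<a<1$, $\Gamma_0=\Gamma$, $T>T_0$ and $\om>0$. Then {\rm(H4)} holds, but there is no closed-loop semigroup on $H$. There is exactly one on $\mathcal H$, and it satisfies
\begin{equation}\label{upper}
\|U(t)x\|\le C(1+t)e^{-\om t}\|x\|_{1/6},\qquad t\ge0 .
\end{equation}
If $0\le\sigma<1/6$ and $\tau>0$, there is no constant $C$ such that
\begin{equation}\label{false}
\|U(t)x\|\le C\|x\|_\sigma\qquad\text{for all $x$ and all }0\le t\le\tau .
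\end{equation}
\end{thm}

\begin{rk}
By the Banach--Steinhaus theorem, for each $\sigma<1/6$ there is a residual set of data with $\|x\|_\sigma<\infty$ whose energy is unbounded on every interval $[0,\tau]$. Comparing the two theorems, we see that this is caused by \emph{enlarging} the control region.
\end{rk}

We decompose $H=\bigoplus_{n\in\Z}H_n$ according to the angular factor $e^{in\theta}$. The modes $n$ and $-n$ behave in the same way, so we take $n\ge0$. Let $f_k(r)e^{in\theta}$, $k\ge1$, be the normalized Neumann eigenfunctions with positive eigenvalues $\lambda_k^2$, where $f_k$ is real and $0<\lambda_1<\lambda_2<\cdots$. Put $\lambda_{-k}:=-\lambda_k$ and $f_{-k}:=f_k$. The vectors
\begin{equation*}
\phi_k:=\frac1{\sqrt2}\Big(\frac{f_k}{i\lambda_k},f_k\Big)e^{in\theta},\qquad A\phi_k=i\lambda_k\phi_k,
\end{equation*}
form an orthonormal basis of $H_n$. For $n=0$ we must add $\phi_0=(0,\mathrm{const})$, with $\lambda_0=0$.

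Let $p_k$ and $q_k$ be the traces of the second component of $\phi_k$ on the outer and on the inner circle, expressed as real multiples of the normalized function $e^{in\theta}$ on each circle. We choose the signs so that $q_k\ge0$, and we put $q_k=0$ in the disc. Finally, let
\begin{equation*}
d_k:=(1-n^2/\lambda_k^2)^{-1/2}\qquad(d_k:=1\text{ if }n=0).
\end{equation*}
The two theorems rely on the following estimates, which are uniform in $n$.

\begin{lem}\label{lemSpec}
\begin{itemize}
\item[(i)] There is $\delta>0$ such that $|\lambda_j-\lambda_k|\ge\delta$ for $j\ne k$.
\item[(ii)] $\lambda_k-n\gtrsim n^{1/3}k^{2/3}$ for $k\ge1$, and $1\le d_k\le d_1\asymp(1+n)^{1/3}$.
\item[(iii)] $|p_k|\asymp d_k$ and $q_k\lesssim(1+n)^{1/6}d_k$.
\item[(iv)] Let $a>0$, let $n$ be large and set $P:=(n/\log n)^{1/3}$. There are sets of indices $J$ and $K$, with $\#J\asymp P\log n$ and $\#K\asymp P$, such that for $j\in J$ and $k\in K$
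\begin{equation*}
\lambda_j\sim\lambda_k\sim n/a,\qquad \lambda_j-\lambda_k\asymp P\log n,\qquad q_j\asymp\sqrt P,
\end{equation*}
and $q_l\asymp1$ whenever $|\lambda_l-\lambda_k|\le P$.
\end{itemize}
\end{lem}

We set $T_0:=2\pi/\delta$. By (i) and Ingham's theorem \cite{Ingham,KL},
\begin{equation}\label{Ingham}
\int_0^\tau\Big\|\sum_kc_ke^{\pm i\lambda_kt}\Big\|^2dt\lesssim\sum_k\|c_k\|^2
\end{equation}
for every $\tau>0$, and the reverse inequality holds if $\tau>T_0$. The constants depend only on $\delta$ and $\tau$. The coefficients may lie in any Hilbert space, as one sees by taking coordinates.

\begin{proof}[Proof of Theorem \ref{thmOuter}]
The first two steps are valid for both choices of $\Gamma_0$.

{\bf First step.} Let $b_k:=\|B^*\phi_k\|$, and let $\bb$ and $\dd$ be the diagonal operators with entries $b_k$ and $d_k$. They are isomorphisms of each $H_n$, and their inverses are bounded uniformly in $n$. Put $\widehat B^*:=B^*\bb^{-1}$.

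The traces of different angular modes are orthogonal. Hence (i) shows that $\widehat B^*$ is bounded on $D(A)$, and Ingham's inequalities show that $(A,\widehat B)$ satisfies (H3) and (H4) on the whole of $H$. Let $\hL$, $\hM$, $\hU(t)$ and $\hV(t)$ be the operators that Theorem \ref{thmKV} associates with this pair. They leave each $H_n$ invariant.

Since $b_k\gtrsim d_k$, the pair $(A,B)$ satisfies (H4). It violates (H3) because $d_1\to\infty$ as $n\to\infty$. Its restriction to a single $H_n$ satisfies both inequalities, with $\Lambda=\bb\hL\bb$ and $M=\bb\hM\bb$. The closed-loop group of this restriction is therefore
\begin{equation}\label{Un}
U_n(t)=\bb\,\hU(t)\,\bb^{-1}\qquad\text{on }H_n .
\end{equation}

Let $G_n$ be its generator. The span of the $\Lambda\phi_k$ is a core for $G_n$ and is contained in $D(A_0)$. So the generator of any closed-loop semigroup, on $H$ or on $\mathcal H$, extends $G_n$, and that semigroup coincides with $U_n(t)$ on $H_n$. As the $H_n$ span a dense subspace of $\mathcal H$, the closed-loop semigroup on $\mathcal H$ is unique.

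{\bf Second step.} We show that $[\dd,\hL]$ and $[\dd,\hM]$ are bounded on $H_n$ uniformly in $n$. We may assume that $n\ge1$. We have
\begin{equation}\label{entries}
\la\Lambda\phi_k,\phi_j\ra=(B^*\phi_k,B^*\phi_j)_{L^2(\Gamma_0)}\int_0^{\Tom}\eom(s)e^{-i(\lambda_j-\lambda_k)s}ds,
\end{equation}
and similar formulas for $M$, $\hL$ and $\hM$. An integration by parts gives
\begin{equation}\label{offdiag}
|\la\hL\phi_k,\phi_j\ra|+|\la\hM\phi_k,\phi_j\ra|\lesssim\frac1{1+|\lambda_j-\lambda_k|}.
\end{equation}
For $\lambda>n$, the derivative of $(1-n^2/\lambda^2)^{-1/2}$ has modulus $n^2(\lambda^2-n^2)^{-3/2}\le\sqrt n\,(\lambda-n)^{-3/2}$. Integrating this bound and using (ii), we obtain for $1\le j<k$
\begin{equation*}
\frac{|d_j-d_k|}{\lambda_k-\lambda_j}\le\frac{2\sqrt n}{(\lambda_j-n)^{1/2}(\lambda_k-n)}\lesssim j^{-1/3}k^{-2/3}.
\end{equation*}
Since $d_{-k}=d_k$, all the entries of the two commutators are bounded by a multiple of
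\begin{equation*}
S_{jk}:=\min(|j|,|k|)^{-1/3}\max(|j|,|k|)^{-2/3}.
\end{equation*}
Now $\sum_kS_{jk}|k|^{-1/2}\lesssim|j|^{-1/2}$, and the claim follows from Schur's test.

Consequently $[\dd,\hL^{-1}]=-\hL^{-1}[\dd,\hL]\hL^{-1}$ and $[\dd,\hL^{-1}\hM]$ are uniformly bounded too. As $\dd$ commutes with $A$,
\begin{equation*}
[\dd,\hV(t)]=-\int_0^t\hV(t-s)\,[\dd,\hL^{-1}\hM]\,\hV(s)\,ds ,
\end{equation*}
whose norm is $O(te^{-\om t})$ for $t\ge0$. From $\hU=\hL\hV\hL^{-1}$ and $\dd\hU\dd^{-1}=\hU+[\dd,\hU]\dd^{-1}$ we get
\begin{equation}\label{weighted}
\|\dd\,\hU(t)\,\dd^{-1}\|_{L(H_n)}\lesssim(1+t)e^{-\om t},\qquad t\ge0 .
\end{equation}
For $t<0$ the same argument gives a bound $Ce^{C|t|}$.

{\bf Third step.} If $\Gamma_0$ is the outer circle, then $b_k=|p_k|\asymp d_k$. By \eqref{Un} and \eqref{weighted}, the direct sum of the $U_n(t)$ is a strongly continuous group on $H$ with the stated bound. Its generator is the direct sum of the $G_n$, whose domain contains \eqref{domain}.

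For the reverse inclusion, we note that for $x\in D(G_n)$
\begin{equation*}
A\Lambda^{-1}x=\Lambda^{-1}G_nx+\bb^{-1}\hL^{-1}\hM\hL^{-1}\bb^{-1}x .
\end{equation*}
Thus $\|A\Lambda^{-1}x\|\lesssim\|G_nx\|+\|x\|$ uniformly in $n$, and $\Lambda^{-1}$ maps the domain of the generator into $D(A)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmBoth}]
We have already proved (H4) and the uniqueness on $\mathcal H$. Now $b_k^2=p_k^2+q_k^2$, so $1\lesssim b_k/d_k\lesssim(1+n)^{1/6}$. Since $|\lambda_k|\ge n$, the estimate \eqref{upper} follows from \eqref{Un} and \eqref{weighted}.

Let $0\le\sigma<1/6$. We suppose that \eqref{false} holds on every $H_n$ with the same constant, and we derive a contradiction. The case $\sigma=0$ also excludes a closed-loop semigroup on $H$, which would be bounded on $[0,\tau]$. For large $n$, take $J$ and $K$ as in (iv) and put
\begin{equation*}
y:=\sum_{k\in K}\phi_k .
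\end{equation*}
We shall see that $\Lambda e^{-tA}y$ is much larger at $t=0$ than it is on average.

{\bf First step.} Lemma \ref{lemDuhamel}, applied to $e^{-tA}y$ with $c=1$, gives
\begin{equation*}
\Lambda y=U(t)\Lambda e^{-tA}y+\int_0^tU(s)Me^{-sA}y\,ds,\qquad 0\le t\le\tau .
\end{equation*}
We apply \eqref{false}, take squares, integrate in $t$ and use \eqref{Ingham}:
\begin{equation}\label{mean}
\|\Lambda y\|^2\lesssim\int_0^\tau\|\Lambda e^{-tA}y\|_\sigma^2+\|Me^{-tA}y\|_\sigma^2\,dt
\lesssim\sum_{k\in K}\big(\|\Lambda\phi_k\|_\sigma^2+\|M\phi_k\|_\sigma^2\big).
\end{equation}

{\bf Second step.} Let $k\in K$. Then $b_k\asymp1$, and \eqref{offdiag} gives
\begin{equation*}
\|\Lambda\phi_k\|_\sigma^2+\|M\phi_k\|_\sigma^2\lesssim\sum_l b_l^2\,\frac{n^{2\sigma}+|\lambda_l-\lambda_k|^{2\sigma}}{1+|\lambda_l-\lambda_k|^2}.
\end{equation*}
Fix $\beta\in(1,1/a)$, so that $d_l\asymp1$ for $|\lambda_l|\ge\beta n$. We split the sum into three parts and use (i) in each.
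\begin{itemize}
\item[\textbullet] If $|\lambda_l-\lambda_k|\le P$, then $b_l\lesssim1$ by (iv). These terms contribute $O(n^{2\sigma})$.
\item[\textbullet] If $|\lambda_l-\lambda_k|>P$ and $|\lambda_l|\ge\beta n$, then $b_l^2\lesssim n^{1/3}$ by (iii). These terms contribute $O(n^{2\sigma}n^{1/3}/P)$.
\item[\textbullet] There are $O(n)$ indices with $|\lambda_l|<\beta n$. For them $b_l^2\lesssim n$ and $|\lambda_l-\lambda_k|\asymp n$, so they contribute $O(n^{2\sigma})$.
\end{itemize}
Hence \eqref{mean} yields
\begin{equation}\label{small}
\|\Lambda y\|^2\lesssim P\,n^{2\sigma}(\log n)^{1/3}.
\end{equation}

{\bf Third step.} Let $j\in J$. Since $\eom(0)=1$ and $\eom(\Tom)=0$, two integrations by parts in \eqref{entries} give
\begin{equation*}
i\la\Lambda y,\phi_j\ra=\sum_{k\in K}\frac{q_jq_k+p_jp_k}{\lambda_j-\lambda_k}\Big(1+O\Big(\frac1{\lambda_j-\lambda_k}\Big)\Big).
\end{equation*}
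Here $q_jq_k\asymp\sqrt P$ and $p_jp_k=O(1)$. So for large $n$ every term has a positive real part, of order $\sqrt P/(P\log n)$. Thus $|\la\Lambda y,\phi_j\ra|\gtrsim\sqrt P/\log n$. Summing the squares over $J$, we find
\begin{equation*}
\|\Lambda y\|^2\gtrsim P^2/\log n .
\end{equation*}
Together with \eqref{small}, this gives $n^{1/3-2\sigma}\lesssim(\log n)^{5/3}$, which is false for large $n$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemSpec}]
{\bf First step: exact formulas.} For $\mu>0$, write the derivatives of the Bessel functions as $J_n'(\mu)+iY_n'(\mu)=N(\mu)e^{i\varphi(\mu)}$, with $N>0$ and $\varphi$ continuous. Put
\begin{equation*}
g(\mu):=\frac2{\pi\mu N(\mu)^2},\qquad \Phi(\lambda):=\varphi(\lambda)-\varphi(a\lambda),
\end{equation*}
where $\varphi(a\lambda)$ is to be read as $\pi/2$ in the disc. Bessel's equation and the Wronskian $J_nY_n'-J_n'Y_n=2/(\pi\mu)$ give
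\begin{equation*}
\varphi'(\mu)=(1-n^2/\mu^2)\,g(\mu).
\end{equation*}

The function $Z:=J_n\sin\alpha-Y_n\cos\alpha$ satisfies $Z'=N\sin(\alpha-\varphi)$. Hence the $\lambda_k$, $k\ge1$, are the positive solutions of $\Phi(\lambda)\in\pi\Z$, and $f_k$ is a multiple of $Z(\lambda_kr)$ with $\alpha=\varphi(a\lambda_k)$. At a zero of $Z'$, the Wronskian gives $\mu Z^2=2g/\pi$. A primitive of $2\mu Z^2$ is $(\mu^2-n^2)Z^2+\mu^2Z'^2$, so
\begin{equation*}
\int_a^1Z(\lambda_kr)^2\,r\,dr=\frac{\Phi'(\lambda_k)}{\pi\lambda_k}.
\end{equation*}
It follows that
\begin{equation}\label{pq}
p_k^2=\frac{g(\lambda_k)}{\Phi'(\lambda_k)},\qquad q_k^2=\frac{g(a\lambda_k)}{\Phi'(\lambda_k)}\quad(a>0).
\end{equation}
For fixed $n$ we have $\lambda_1>n$, and $g\to1$ and $\Phi'\to1-a$ at infinity. This proves (i)--(iii) for any finite set of values of $n$. From now on $n$ is large.

{\bf Second step: asymptotics.} Let $\xi(\mu):=|1-n^2/\mu^2|^{1/2}$. Let $\rho(\mu):=\int_\mu^n\xi$ for $\mu\le n$, and $\rho(\mu):=0$ for $\mu\ge n$. Olver's expansions \cite[10.20.7--8]{NIST} give, as $n\to\infty$ and uniformly in $\mu>0$,
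\begin{equation*}
g(\mu)\sim\frac{|w|^{1/2}}{\pi\,\xi(\mu)\,\big(\operatorname{Ai}'(w)^2+\operatorname{Bi}'(w)^2\big)},
\end{equation*}
where $\frac23|w|^{3/2}=|\int_\mu^n\xi|$ and $w$ has the sign of $n-\mu$. By the asymptotics of the Airy functions \cite[\S9.7]{NIST},
\begin{equation}\label{Olver}
g(\mu)\asymp\frac{e^{-2\rho(\mu)}}{\xi(\mu)+n^{-1/3}},
\end{equation}
and $\xi g\to1$ uniformly on $\mu\ge(1+\varepsilon)n$, for each $\varepsilon>0$.

If $a>0$ and $an\le\mu\le n$, then $\xi^2\asymp(n-\mu)/n$ and $\rho\asymp n\xi^3$. Since $|\varphi'|=\xi^2g$, we deduce that
\begin{equation}\label{phase}
0\le-\varphi'\lesssim n^{-1/3}\ \text{ on }[an,n],\qquad
\varphi'=\xi+o(1)\ \text{ uniformly on }[n,\infty).
\end{equation}

{\bf Third step: proof of (i)--(iii).} The number $\lambda_1^2-n^2$ is the minimum of
\begin{equation*}
\int_a^1\big(|f'|^2+n^2(r^{-2}-1)|f|^2\big)r\,dr\qquad\text{subject to}\qquad\int_a^1|f|^2r\,dr=1 .
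\end{equation*}
Let $\varepsilon:=n^{-2/3}$. The potential is at least $\varepsilon^{-2}$ for $r\le1-\varepsilon$, and
\begin{equation*}
\int_{1-\varepsilon}^1|f|^2\le2\int_{1-2\varepsilon}^{1-\varepsilon}|f|^2+2\varepsilon^2\int_{1-2\varepsilon}^1|f'|^2 .
\end{equation*}
So $\lambda_1^2-n^2\gtrsim n^{4/3}$. The test function $(r-1+\varepsilon)_+$ gives the reverse bound. Hence $\lambda_1-n\asymp n^{1/3}$ and $d_1\asymp n^{1/3}$.

We claim that
\begin{equation}\label{Phi}
\Phi'(\lambda)\asymp\xi(\lambda),\qquad\lambda\ge\lambda_1 .
\end{equation}
In this range $\xi(\lambda)\gtrsim n^{-1/3}$, so $\varphi'(\lambda)\asymp\xi(\lambda)$ by \eqref{Olver}. This settles the disc and, with \eqref{phase}, the case $a\lambda\le n$. If $a\lambda\ge n$, then $\Phi'(\lambda)=\xi(\lambda)-a\xi(a\lambda)+o(1)$, where $\xi(a\lambda)\le\xi(\lambda)$ and $\xi(\lambda)\ge\sqrt{1-a^2}$. The claim follows.

Therefore $\Phi(\lambda_{k+1})-\Phi(\lambda_k)=\pi$ for $k\ge1$. This gives (i), because $\xi\le1$ on $[n,\infty)$. It also gives
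\begin{equation*}
k-1\lesssim(\lambda_k-n)\,\xi(\lambda_k)\lesssim(\lambda_k-n)^{3/2}n^{-1/2},
\end{equation*}
which completes (ii). Finally $d_k=1/\xi(\lambda_k)$, so \eqref{pq}, \eqref{Olver} and \eqref{Phi} yield
\begin{equation}\label{qk}
p_k^2\asymp d_k^2,\qquad q_k^2\asymp d_k\,g(a\lambda_k)\lesssim n^{1/3}d_k\quad(a>0).
\end{equation}
This proves (iii).

{\bf Fourth step: proof of (iv).} Define $\mu_n<n$ by $e^{2\rho(\mu_n)}=P$. Then $\xi(\mu_n)\asymp1/P$ and $n-\mu_n\asymp n/P^2=P\log n$.

On the interval $|\mu-\mu_n|\le2P$ we still have $\xi\asymp1/P$. So $\rho$ varies there by $O(1)$, and $g\asymp1$ by \eqref{Olver}. On the interval $P\log n\le\mu-n\le2P\log n$ we have $\xi\asymp1/P$ and $\rho=0$, so $g\asymp P$. We take
\begin{equation*}
K:=\{k:|a\lambda_k-\mu_n|\le P\},\qquad J:=\{j:P\log n\le a\lambda_j-n\le2P\log n\}.
\end{equation*}
For $\lambda\sim n/a$ we have $\xi(\lambda)\asymp1$. By \eqref{Phi}, consecutive eigenvalues in this range are at a distance $\asymp1$, which gives the cardinalities of $J$ and $K$. The estimates for $q_j$ and $q_l$ follow from \eqref{qk}.
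\end{proof}

\section{A lower bound along billiard trajectories\\ and lack of uniform decay}\label{Billiard}

In this section $\Gamma_0=\Gamma$. The \emph{stadium} $\Omega_\ell$ is the set of points at distance less than $1$ from a segment of length $\ell>0$.

The mechanism is different from that of section \ref{Circular}. Neumann control is cheap on a ray that almost grazes the boundary. If a much cheaper reflection lies within its horizon, the feedback waits for it and does almost nothing in the meantime. In the stadium there are rays on which this happens as many times in succession as we wish.

\begin{thm}\label{thmStadium}
Let $\Omega=\Omega_\ell$ with $\ell>0$. Then {\rm(H4)} holds for all large $T$. Let $T\ge\ell+\pi$ be such that {\rm(H4)} holds, and let $\om>0$. Every closed-loop semigroup, on $H$ or on $\mathcal H$, satisfies
\begin{equation*}
\sup_{\|x\|\le1}\|U(\tau)x\|\ge1\qquad\text{for all }\tau>0 .
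\end{equation*}
In particular, no extension of $A_0$ generates an exponentially stable semigroup on $H$.
\end{thm}

\begin{rk}
The theorem applies to the semigroup of section \ref{Review}, whose norm in $\mathcal H$ is at most $e^{-\om\tau}$. We do not decide whether the supremum above is finite.
\end{rk}

We first prove a lower bound that is valid in any domain. Let $\gamma:[0,t_*]\to\overline\Omega$ be a billiard trajectory with unit speed and with endpoints in $\Omega$. We call it \emph{regular} if it meets $\Gamma$ at finitely many times $t_1<t_2<\cdots$, at points near which $\Gamma$ is $C^\infty$, and at angles $\theta_j\in(0,\pi/2]$ with the tangent. We set
\begin{equation*}
\kappa_j:=\frac2{\sin\theta_j},\qquad
\Lambda_\gamma(t):=\sum_{t<t_j<t+\Tom}\kappa_j\,\eom(t_j-t).
\end{equation*}

\begin{prop}\label{propRay}
Assume {\rm(H4)}. Let $\gamma$ be regular, let $0<\tau<t_*-\Tom$, and suppose that $\tau$ is not a reflection time. Then every closed-loop semigroup, on $H$ or on $\mathcal H$, satisfies
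\begin{equation*}
\sup_{\|x\|\le1}\|U(\tau)x\|\ge\prod_{t_j<\tau}\Big(1+\frac{\kappa_j}{\Lambda_\gamma(t_j)}\Big)^{-1}.
\end{equation*}
\end{prop}

Its proof relies on the fact that the Gramians act as scalars on waves concentrated on $\gamma$. Put
\begin{equation*}
W(t):=\int_0^te^{-sA}BB^*e^{sA}ds,\qquad W_\gamma(t):=\sum_{t_j<t}\kappa_j .
\end{equation*}

\begin{lem}\label{lemBeam}
If $\gamma$ is regular, there are $y_h\in D(A^3)$ such that, as $h\to0$, $\|y_h\|\to1$, $\|W(t)y_h\|$ is bounded uniformly in $t\in[0,t_*]$, and
\begin{equation*}
\|W(t)y_h-W_\gamma(t)y_h\|\to0\qquad\text{for }t\notin\{t_j\}.
\end{equation*}
\end{lem}

\begin{proof}[Proof of Proposition \ref{propRay}]
Define $M_\gamma$ like $\Lambda_\gamma$, with $-\eom'$ in place of $\eom$. For $f=\eom$ or $f=-\eom'$,
\begin{equation*}
\int_0^{\Tom}f(s)\,d_sW(t+s)=f(\Tom)W(t+\Tom)-f(0)W(t)-\int_0^{\Tom}f'(s)W(t+s)\,ds .
\end{equation*}
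The left-hand side is $e^{-tA}\Lambda e^{tA}$ or $e^{-tA}Me^{tA}$. By Lemma \ref{lemBeam},
\begin{equation}\label{symbols}
\|(\Lambda-\Lambda_\gamma(t))e^{tA}y_h\|\to0,\qquad\|(M-M_\gamma(t))e^{tA}y_h\|\to0,
\end{equation}
and both quantities are bounded uniformly on $[0,\tau]$. The first limit holds for $t\notin\{t_j\}$, and the second for all but finitely many $t$. By (H4) and the first limit, $\Lambda_\gamma$ is bounded below by a positive constant.

Let $c$ be the Lipschitz solution of $c'\Lambda_\gamma+cM_\gamma=0$ with $c(0)\Lambda_\gamma(0)=1$. Between two reflection times, $\Lambda_\gamma$ is Lipschitz with derivative $M_\gamma$, so $c\Lambda_\gamma$ is constant. At $t_j$, the function $\Lambda_\gamma$ jumps from $\Lambda_\gamma(t_j)+\kappa_j$ to $\Lambda_\gamma(t_j)$. Hence $c(\tau)\Lambda_\gamma(\tau)$ is the product in the statement.

Put $x_h:=c(0)\Lambda y_h$, so that $\|x_h\|\to1$. By \eqref{symbols} and dominated convergence, $(c'\Lambda+cM)e^{tA}y_h\to0$ in $L^1(0,\tau;H)$. Lemma \ref{lemDuhamel} then gives
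\begin{equation*}
\big|U(\tau)x_h-c(\tau)\Lambda e^{\tau A}y_h\big|_\om\to0 .
\end{equation*}
Since $\la\Lambda e^{\tau A}y_h,e^{\tau A}y_h\ra\to\Lambda_\gamma(\tau)$, the definition of $|\cdot|_\om$ shows that
\begin{equation*}
\la U(\tau)x_h,e^{\tau A}y_h\ra\to c(\tau)\Lambda_\gamma(\tau).
\end{equation*}
As $\|e^{\tau A}y_h\|\to1$, the proposition follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemBeam}]
We use the construction of reflected Gaussian beams in \cite[\S2]{Ralston}, which provides the following. Number the space-time segments of $\gamma$ from $0$, so that segment $j\ge1$ starts at time $t_j$, and prolong them slightly.
\begin{itemize}
\item[\textbullet] Near segment $j$ there is a smooth complex phase $\psi_j$. On the segment, $\psi_j=0$ and $(\partial_t\psi_j,\nabla\psi_j)=(-1,\gamma')$. Its imaginary part is bounded below by a positive multiple of the squared distance to the segment. The restrictions of $\psi_{j-1}$ and $\psi_j$ to $\R\times\Gamma$ agree to infinite order at the $j$-th reflection point.
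\item[\textbullet] There are \emph{beams} $h^{1/2}\alpha e^{i\psi_j/h}$, with $\alpha\sim\sum_{k\ge0}h^k\alpha_k$ supported near the segment, that solve the wave equation up to $O(h^\infty)$ in $C^\infty$. For $j\ge1$, the Taylor series of the $\alpha_k|_{\R\times\Gamma}$ at the $j$-th reflection point can be prescribed freely, one after the other.
\item[\textbullet] Along the segment, $\alpha_0$ solves a homogeneous linear differential equation of first order. The energy of the beam is bounded. At times when its centre lies in $\Omega$, the energy has a limit as $h\to0$, which is zero exactly when $\alpha_0$ vanishes on the segment.
\end{itemize}

The normal derivative of a beam is $h^{-1/2}(i\alpha\,\partial_\nu\psi_j+h\,\partial_\nu\alpha)e^{i\psi_j/h}$. At the $j$-th reflection point,
\begin{equation*}
\partial_\nu\psi_{j-1}=-\partial_\nu\psi_j=\sin\theta_j\ne0 .
\end{equation*}
So, by induction on $k$, we may prescribe the Neumann data of the outgoing beam instead of its Dirichlet data. In this way we construct sums of beams $v=\sum_{j\ge0}v_j$ and $z=\sum_{j\ge1}z_j$ such that
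\begin{equation*}
\partial_\nu v=O(h^\infty),\qquad\partial_\nu z=v_t+O(h^\infty)\qquad\text{on }[0,t_*]\times\Gamma,
\end{equation*}
together with all time derivatives. The prolonged segments leave $\overline\Omega$, so the beams can be cut off there.

With thin enough supports, $z$ vanishes near $t=0$, and $y_h:=(v,v_t)(0)$ is smooth and compactly supported in $\Omega$. We normalize $v_0$ so that $\|y_h\|\to1$.

Let $\alpha^v_j$ and $\alpha^z_j$ be the leading amplitudes of $v_j$ and $z_j$, with $\alpha^z_0=0$. At the $j$-th reflection point, the two boundary conditions give
\begin{equation*}
\alpha^v_j=\alpha^v_{j-1},\qquad(\alpha^z_j-\alpha^z_{j-1})\sin\theta_j=2\alpha^v_j .
\end{equation*}
Hence $\alpha^z_j=(\kappa_1+\dots+\kappa_j)\alpha^v_j$ along segment $j$. At a time that is not a reflection time, the beams of all other segments are $O(h^\infty)$ in $\overline\Omega$. Therefore $(z,z_t)$ is uniformly bounded in $H$ and
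\begin{equation}\label{zv}
\|(z,z_t)(t)-W_\gamma(t)(v,v_t)(t)\|\to0,\qquad t\notin\{t_j\}.
\end{equation}

It remains to compare with exact solutions. The difference $e^{tA}y_h-(v,v_t)$ and its time derivatives solve Neumann problems whose data are all $O(h^\infty)$. By \eqref{rough}, they are $O(h^\infty)$ in $H$. The trace theorem then shows that $B^*e^{tA}y_h-v_t|_\Gamma=O(h^\infty)$ in $C^1([0,t_*];L^2(\Gamma))$. A second application of \eqref{rough} gives
\begin{equation*}
e^{tA}W(t)y_h=(z,z_t)(t)+O(h^\infty)\qquad\text{in }H,
\end{equation*}
uniformly in $t$. We conclude with \eqref{zv}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmStadium}]
{\bf First step: observability.} We recall the multiplier argument (see \cite{K94}). Let $x=(z,z_t)$ be a real strong solution of the wave equation with $\partial_\nu z=-z_t$. Since $\Gamma$ is $C^{1,1}$, we have $z(t)\in H^2(\Omega)$ \cite[Chapter 2]{Grisvard}. Moreover $\frac d{dt}\|x\|^2=-2\int_\Gamma z_t^2$.

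The quantity $\int_\Omega z_t+\int_\Gamma z$ is conserved. We add a constant to $z$ so that it vanishes, and then $\|z\|_{H^1}\lesssim\|x\|$. Let $m$ be the position vector from the centre of the stadium, so that $m\cdot\nu\ge1$ on $\Gamma$. Then
\begin{multline*}
\frac d{dt}\Big(\int_\Omega z_t(2m\cdot\nabla z+z)+\frac12\int_\Gamma z^2\Big)+\|x\|^2\\
=\int_\Gamma(m\cdot\nu)(z_t^2-|\nabla z|^2)-2z_t\,m\cdot\nabla z\le C\int_\Gamma z_t^2 .
\end{multline*}
Integrating, we find $T\|x(T)\|^2\le C\|x(0)\|^2$ with $C$ independent of $T$. This extends to all data in $H$, and it implies exponential decay for this feedback.

Take $T\ge4C$ and $x(0)=y\in D(A)$, and put $u:=-z_t|_\Gamma$. Then $\|x(T)\|\le\|y\|/2$ and $\|u\|_{L^2((0,T)\times\Gamma)}\le\|y\|$. The identity
\begin{equation*}
\la x(T),e^{TA}y\ra-\|y\|^2=\int_0^T(u,B^*e^{tA}y)_{L^2(\Gamma)}dt
\end{equation*}
gives (H4) with $c_2=1/4$.

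{\bf Second step: a family of trajectories.} We run counterclockwise, and we label the points of each semicircle by their arc length in $(0,\pi)$. Consider a ray that leaves a semicircle at a small angle $\eta$ with the tangent, and that moves away from the next flat side at an angle $\alpha\in(0,\eta)$. Its starting point has label $\pi+\alpha-\eta$.

Its line is at distance $\cos\eta$ from the centre of this semicircle, and at distance $\cos\eta-\ell\sin\alpha$ from the other centre. So it meets the other semicircle at the angle $\eta'$ given by
\begin{equation}\label{map1}
\cos\eta'=\cos\eta-\ell\sin\alpha,
\end{equation}
and it is reflected at the points with labels $\alpha+\eta',\alpha+3\eta',\dots$. Suppose that, for some integer $N$,
\begin{equation}\label{map2}
\alpha':=\alpha+2N\eta'-\pi\in(0,\eta').
\end{equation}
Then there are exactly $N$ such reflections, and the ray leaves with the parameters $(\eta',\alpha')$. It meets neither the flat sides nor their endpoints.

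Fix an integer $L$. We claim that for small $\eta_0$ one can choose $\alpha_0$ so that this map can be iterated $L$ times, with $\alpha_i/\eta_i\in[\frac14,\frac34]$ for $0\le i\le L$. Then \eqref{map1} gives, as $\eta_0\to0$,
\begin{equation}\label{sqrt}
\eta_{i+1}\sim\sqrt{2\ell\alpha_i}\asymp\sqrt{\eta_i},
\end{equation}
and all these angles tend to zero.

To prove the claim, suppose that we have a compact interval $I_i$ of values of $\alpha_0$ with the following properties:
\begin{itemize}
\item[\textbullet] the iterates up to order $i$ are continuous on $I_i$ and satisfy the constraint;
\item[\textbullet] $\alpha_i/\eta_i$ takes every value in $[\frac14,\frac34]$;
\item[\textbullet] $\max_{I_i}\eta_i/\min_{I_i}\eta_i\to1$ as $\eta_0\to0$.
\end{itemize}
This holds for $I_0=[\eta_0/4,3\eta_0/4]$. By \eqref{sqrt}, $\max_{I_i}\eta_{i+1}/\min_{I_i}\eta_{i+1}\to\sqrt3$. So the range of the continuous function $Q:=(\pi-\alpha_i)/\eta_{i+1}$ is an interval whose length tends to infinity.

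Choose an integer $N$ and a subinterval $I_{i+1}$ that $Q$ maps onto $[2N-\frac34,2N-\frac14]$. By \eqref{map2}, $\alpha_{i+1}/\eta_{i+1}=2N-Q$ on $I_{i+1}$. Moreover $\eta_{i+1}=(\pi-\alpha_i)/Q\sim\pi/(2N)$ there. The three properties hold at order $i+1$, and the claim is proved.

{\bf Third step: conclusion.} Fix $\tau>0$, and choose $L$ with $(L-2)(\ell+\pi)>\tau+\Tom$. We follow the trajectory of the second step \emph{backwards}, from a point of its last short chord. We choose this point, and a final time $t_*$ slightly larger than $\tau+\Tom$, so that neither $\tau$ nor $t_*$ is a reflection time. This gives a regular trajectory $\gamma$.

Its reflections come in successive groups, one for each passage along a semicircle. In group $i$ all the angles are equal to $\varepsilon_i:=\eta_{L+1-i}$, and $\varepsilon_{i+1}\asymp\varepsilon_i^2$ by \eqref{sqrt}. The reflections of group $i$ are spaced by $2\sin\varepsilon_i$ in time. As $\eta_0\to0$, each group lasts $\pi+o(1)$, and two consecutive groups are separated by $\ell+o(1)$. In particular, the sum of the $\kappa_j$ over group $i$ is $O(\varepsilon_i^{-2})$.

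Let $t_j<\tau$ belong to group $i$. Group $i+1$ begins no later than
\begin{equation*}
t_j+\ell+\pi+o(1)\le t_j+T+o(1).
\end{equation*}
During its first $\min(1,1/(4\om))$ units of time, the weight $\eom(\cdot-t_j)$ is therefore bounded below by a positive constant. This period contains $\asymp1/\varepsilon_{i+1}$ reflections, each with $\kappa\asymp1/\varepsilon_{i+1}$. Hence $\Lambda_\gamma(t_j)\gtrsim\varepsilon_{i+1}^{-2}$, and
\begin{equation*}
\sum_{t_j<\tau}\frac{\kappa_j}{\Lambda_\gamma(t_j)}\lesssim\sum_{i<L}\frac{\varepsilon_{i+1}^2}{\varepsilon_i^2}\longrightarrow0\qquad\text{as }\eta_0\to0 .
\end{equation*}
So the product in Proposition \ref{propRay} tends to $1$, and the theorem is proved.
\end{proof}

\end{document}
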